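\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\en}{\mathsf{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bP}{{\bm\Pi}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{Fundamental Limits of Gradient Compression for Federated Learning over MIMO Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
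Wireless federated learning saves uplink resources by sparsifying gradients and by superimposing transmissions. We determine how far these savings can be combined over a multiple-input multiple-output (MIMO) multiple access channel (MAC). Each of $K$ devices holds an independent $N$-dimensional gradient with a fraction $\rho$ of nonzero entries. A server with $U\le K$ antennas must recover the sum with the high-SNR accuracy of uncompressed transmission. For almost every channel, and over all encoders with full channel knowledge, the minimum number of channel uses lies between $(1-e^{-\lambda})N$ and $\min\{1,\lambda\}N$, where $\lambda=\rho K/U$. Thus no code gains more than a factor $e/(e-1)$ over the better of two baselines: decoding every gradient, and not compressing. The converse exceeds the cut-set bound by an unbounded factor. We find the exact optimum for the most favorable channel, and for stable analog encoders on every channel. Feedback allows an overhead independent of $K$ when the SNR tends to infinity first. Once $K$ grows faster than the logarithm of the SNR, however, even unlimited feedback allows no compression.
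\end{abstract}

\begin{IEEEkeywords}
Federated learning, gradient compression, over-the-air computation, MIMO multiple access channel, feedback, converse bounds.
\end{IEEEkeywords}

\section{Introduction}
In each round of federated learning, a parameter server (PS) needs the sum of the gradients computed by many devices \cite{McMahan}. Two ideas reduce the cost of this step on a wireless uplink. The first is to keep only a small fraction of each gradient. The second is over-the-air computation, in which the devices transmit together and the channel adds their signals \cite{Nazer}. Amiri and G\"und\"uz combined the two by sending random projections of sparsified gradients \cite{Amiri}.

With one receive antenna, this combination has a known weakness. Devices select different entries, so the sum becomes dense as devices are added \cite{Edin}. A multi-antenna PS appears to offer a way out. With $M$ channel uses and $U$ antennas, it collects $UM$ numbers and needs only $N$, while each device has only $\rho N$ numbers to send. This count suggests that $M\approx\max\{\rho,1/U\}N$ might suffice for any number of devices. Jeon, Amiri, and Lee \cite{Jeon} developed a compression and reconstruction scheme for this setting; see also \cite{Becirovic}. They name as one of its advantages that its overhead does not grow with the number of devices. Their experiments use more antennas than devices. It remained open whether any scheme keeps both its compression ratio and its accuracy as the network grows.

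Existing limits do not settle this question. Those for compressed sensing concern the recovery of the sparse sources themselves \cite{Wu,Haghighatshoar}. The degrees-of-freedom results in \cite{Niesen,Dong} concern dense sources. Recent work on sparse aggregation counts the bits sent by the users \cite{Fan,Ye}, and the bounds in \cite{Jha} concern optimization over a single-antenna channel. Karamchandani, Niesen, and Diggavi showed that the cut-set bound is loose for most pairs of target and channel functions \cite{Karamchandani}, but here both functions are sums. To our knowledge, the cut-set bound, which reproduces the count above, was the best available converse for general codes in this problem.

In this work, we show that the count is misleading. The achievable compression is governed by the number of devices per antenna. Our contributions are as follows.
\begin{itemize}
\item We determine the minimum overhead without feedback within a factor $e/(e-1)$ for every channel matrix and over all codes (Theorem~\ref{T2}). The bounds meet at light and at heavy load. We also find the exact optimum for the most favorable channel when $U$ divides $K$. The converse has an explicit form at finite dimension and finite SNR (Theorem~\ref{T1}). For stable analog encoders, we find the exact minimum on every channel (Theorem~\ref{T3}).

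\item We prove a converse for arbitrary interactive protocols with noiseless feedback (Theorem~\ref{T4}). It shows that uncompressed transmission is asymptotically optimal once the number of devices is much larger than the logarithm of the SNR.

\item We show that some condition of this kind is necessary. For a fixed network at high SNR, feeding back the sparsity patterns brings the overhead down to at most $(\rho+1/U)N$ (Theorem~\ref{T5}). We determine the optimum exactly for clustered patterns and within a factor of two for scattered ones.
\end{itemize}

\subsubsection*{Notation}
Logarithms are natural. We write $I(\cdot\,;\cdot)$ for mutual information and $\en(\cdot)$ for differential entropy. For an index set $\cT$, $\bv_{\cT}$ is the corresponding subvector, and $\R^{\cT}$ is the space of vectors supported on $\cT$. For a set $\cJ$ of devices, $\bg_{\cJ}=(\bg_k)_{k\in\cJ}$, and $\bH_{\cJ}$ is the corresponding column submatrix of $\bH$.

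\section{System Model}
This section specifies the gradients, the admissible codes, and the measure of overhead.

\subsection{Sparse Local Gradients}
Device $k\in\cK=\{1,\ldots,K\}$ holds a gradient $\bg_k\in\R^N$ supported on a \emph{mask} $\cT_k$ of size $S=\rho N$, where $0<\rho<1$. The masks are independent across devices. We consider two laws.
\begin{itemize}
\item \emph{Scattered masks} are uniform over all sets of size $S$.
\item \emph{Clustered masks} have $\rho=1/m$ and are uniform over $m$ fixed disjoint segments of size $S$.
\end{itemize}
The nonzero values are independent and identically distributed (IID), and independent of the masks. They have zero mean, unit variance, finite moments of all orders, and finite differential entropy $\frac12\log(2\pi e\nu)$. Normalized Gaussian mixtures, the model for nonzero values in \cite{Jeon}, are an example. We write
\[
\bs_{\cJ}=\sum_{k\in\cJ}\bg_k,\qquad \bs=\bs_{\cK},\qquad q_j=1-(1-\rho)^j .
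\]

\subsection{Uplink Transmission and Reception}
Device $k$ has one antenna and sends $\bx_k\in\R^M$ with $\E\|\bx_k\|^2\le MP$. The PS receives
\begin{align}
\bY=\sum_{k\in\cK}\bh_k\bx_k^{\sf T}+\bZ\in\R^{U\times M},
\end{align}
where $\bZ$ has IID $\mathcal N(0,1)$ entries. The matrix $\bH=[\bh_1,\ldots,\bh_K]$ has nonzero columns and is known to all parties. All parties also share a random variable $\Theta$, independent of the gradients and the noise. Private randomness can be included in $\Theta$.

In a \emph{one-shot code}, $\bx_k$ is any measurable function of $(\bg_k,\Theta)$. In an \emph{interactive code}, the $j$-th entry of $\bx_k$ may also depend on the first $j-1$ columns of $\bY$. This covers every use of an error-free downlink. The PS forms an estimate $\hat\bs(\bY,\Theta)$. The code has \emph{distortion} $D>0$ if $\E\|\bs-\hat\bs\|^2\le ND$.

We use the abbreviations
\[
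\Omega=(\Theta,\cT_1,\ldots,\cT_K),\qquad \Gamma=P\Big(\sum_k\|\bh_k\|\Big)^2,\qquad C=\tfrac12\log(2+4\Gamma).
\]
The received signal of any set of devices has expected energy at most $M\Gamma$. Hence every code satisfies $I(\bg_{\cK};\bY|\Omega)\le UMC$.

{\bf Remark 1 (Removing Devices):} A device can be removed without increasing the distortion. Include its gradient in $\Theta$. Its transmissions and its contribution to $\bs$ can then be computed and subtracted.

\subsection{Communication Overhead}
Uncompressed over-the-air computation uses $M=N$ and attains $D=O(1/P)$. We take this accuracy as the reference, as is done in \cite{Dong}. Fix $\bH$ and a rational $\rho$. An overhead $\delta$ is \emph{achievable} if there are codes, indexed by $P\to\infty$ and with $N$ allowed to depend on $P$, such that
\begin{align}
\limsup M/N\le\delta,\qquad D=P^{-1+o(1)} .
\end{align}
Let $\delta_{\rm os}(\bH)$ and $\delta_{\rm int}(\bH)$ be the infima over one-shot and interactive codes. Their reciprocals are the optimal compression ratios.

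For scattered masks, the cut-set bound on the overhead is $\max_{\cJ}q_{|\cJ|}/\rank\bH_{\cJ}$. For almost every $\bH$, this is at most $\max\{\rho,1/U\}$, however large $K$ is.

\section{Limits of Aggregation without Feedback}
We first explain the obstruction that the cut-set bound misses. We then turn it into a converse and compare the converse with explicit codes.

\subsection{Basic Principle}
A code that delivers $\bs$ must also deliver each partial sum $\bs_{\cJ}$ when only the devices in $\cJ$ transmit. Now add a device $k$. It disturbs the received signal only in the direction $\bh_k$. The other $U-1$ directions therefore still determine $\bs_{\cJ}$ up to $M$ dimensions.

The devices in $\cJ$ do not know $\cT_k$. On average, at most a fraction $\rho$ of these $M$ dimensions can hide the values of $\bg_k$. The PS thus learns at least $\rho(N-M)$ dimensions of $\bg_k$, although it has no use for them. This happens for every device, and only $UM$ receive dimensions are available.

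\subsection{Converse at Finite SNR}
Let $\bw\sim\mathcal N({\bf 0},D{\bf I}_N)$ be independent of everything else, and put $\ell=\frac12\log\frac{\nu}{2D}$. Define
\begin{align*}
\bY_{\cJ}&=\sum_{k\in\cJ}\bh_k\bx_k^{\sf T}+\bZ, & \tilde\bs_{\cJ}&=\bs_{\cJ}+\bw,\\
\Psi(\cJ)&=I(\bg_{\cJ};\bY_{\cJ}|\Omega), & \Phi(\cJ)&=I(\bg_{\cJ};\bY_{\cJ},\tilde\bs_{\cJ}|\Omega).
\end{align*}
The next two results need only that the masks are independent, have size $S$, and satisfy $\mathbb P(n\in\cT_k)=\rho$ for all $n,k$. They therefore also cover masks drawn uniformly within blocks.

\begin{lem}\label{L1}
A one-shot code with distortion $D$ satisfies $\Psi(\cJ)\le\Phi(\cJ)\le\Psi(\cJ)+\frac N2\log2$ for every $\cJ$. Moreover, if $k\notin\cJ$ and $\bP$ is a matrix with $\bP\bh_k={\bf 0}$, then
\begin{align}\label{eq:inc}
\Phi(\cJ\cup\{k\})-\Phi(\cJ)\ge\rho\big[N\ell-I(\bg_{\cJ};\bY_{\cJ}|\bP\bY_{\cJ},\Omega)\big].
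\end{align}
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{A:L1}.
\end{IEEEproof}

The proof uses two classical devices. One is to read the entropy increment of an independent sum as a mutual information \cite{KV}. The other is an averaging step of Han--Shearer type \cite{MT}.

Call a set $\cB$ of $U$ devices a \emph{basis} if $\bH_{\cB}$ is invertible. Its \emph{defect} is $\log\big(\prod_{k\in\cB}\|\bh_k\|/|\det\bH_{\cB}|\big)\ge0$.

\begin{thm}\label{T1}
Let $t,r$ be positive integers. Suppose that $\cK$ contains $tr$ disjoint bases, each with defect at most $\gamma$. Every one-shot code with distortion $D$ satisfies
\begin{align}\label{eq:T1}
M\big[\log\det({\bf I}_U+P\bH\bH^{\sf T})+2\gamma\big]\ge N\Big[Uq_r\log\frac{t\nu}{2D}-\log2\Big].
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{A:T1}.
\end{IEEEproof}

The essential feature of \eqref{eq:T1} is the factor $U$ on the right, which cancels the multiplexing gain on the left. For example, let $K=trU$ and $r=1/\rho$, and let $\epsilon=D/(K\rho)$ be the normalized error. Then $q_r\ge1-1/e$, and the logarithm equals $\log\frac{\nu}{2\epsilon U}$. So the bound remains informative for large $K$ at a fixed normalized error, provided that this error is small compared with $1/U$.

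\subsection{Optimal Communication Overhead}
Define the number of devices per receive dimension and the \emph{load} by
\begin{align}
\kappa=\max_{\emptyset\ne\cJ\subseteq\cK}\frac{|\cJ|}{\rank\bH_{\cJ}},\qquad\lambda=\rho\kappa .
\end{align}
For almost every $\bH$, we have $\kappa=\max\{1,K/U\}$. The following is our main result.

\begin{thm}\label{T2}
For scattered or clustered masks and every $\bH$,
\begin{align}\label{eq:T2}
1-e^{-\lambda}\le\delta_{\rm os}(\bH)\le\min\{1,\lambda\}.
\end{align}
For scattered masks and $K=rU$ with an integer $r$,
\begin{align}\label{eq:best}
\min_{\bH}\delta_{\rm os}(\bH)=1-(1-\rho)^{K/U},
\end{align}
and the minimum is attained by $\bH=[{\bf I}_U,\ldots,{\bf I}_U]$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{A:T2}.
\end{IEEEproof}

The ratio of the bounds in \eqref{eq:T2} is at most $e/(e-1)<1.59$. It tends to one as $\lambda\to0$ and as $\lambda\to\infty$. The upper bound is attained by decoding all $K$ gradients or by not compressing. Thus the choice in \cite{Jeon} to reconstruct every gradient, although only the sum is needed, costs almost nothing whenever substantial compression is possible.

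On the other hand, a compression ratio $R>1$ requires $U\ge\rho K/\log\frac{R}{R-1}$. The number of antennas must therefore grow linearly with the number of devices. This holds for every $\bH$, so shaping the channel does not avoid it.

\subsection{Exact Overhead of Analog Encoders}
The gap in \eqref{eq:T2} closes for analog codes that must work for every mask. In this subsection, the PS is given the masks. Call deterministic encoders $\bx_k=f_k(\bg_k)$ \emph{stable analog encoders} if they have two properties.
\begin{enumerate}
\item For every $\cT$ of size $S$, the restriction of $f_k$ to $\R^{\cT}$ is differentiable at some point.
\item For every choice of the $K$ masks, $\bs$ is a Lipschitz function of $\sum_k\bh_k\bx_k^{\sf T}$.
\end{enumerate}
The first property holds for all Lipschitz encoders, by Rademacher's theorem. The second is necessary for the reconstruction error to be bounded by a constant times the noise.

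\begin{thm}\label{T3}
For every $\bH$, $N$, and $S$, stable analog encoders exist if and only if $M\ge\min\{N,\lceil\kappa S\rceil\}$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{A:T3}.
\end{IEEEproof}

\section{Limits of Aggregation with Feedback}
The argument above relies on each device being unaware of the other masks. A downlink can remove this ignorance. In this section, we show that the benefit depends on how the number of devices compares with $\log P$.

\subsection{Many Devices}
Write $\bZ=\bZ'+\bZ''$, where the two terms are independent and have IID $\mathcal N(0,\frac12)$ entries. Let $\bY'_{\cJ}=\sum_{k\in\cJ}\bh_k\bx_k^{\sf T}+\bZ'$. Partial sums remain decodable in the following sense.

\begin{lem}\label{L2}
For an interactive code with distortion $D$, every $\bs_{\cJ}$ can be estimated from $(\bY,\bY'_{\cJ},\Theta)$ with mean-square error at most $ND$.
\end{lem}
\begin{IEEEproof}
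See Appendix~\ref{A:T4}.
\end{IEEEproof}

Feedback makes the transmissions dependent, but all of this dependence must first pass through the uplink. This observation underlies the dependence-balance bounds of Hekstra and Willems \cite{HW}. We combine it with a version of Lemma~\ref{L1} that tolerates weak dependence.

\begin{thm}\label{T4}
Let the masks be scattered, and let $\bH$ be arbitrary. Put $\lambda_0=\rho K/U$, $x=MC/N$, and $L=\frac12\log(1+K\rho/D)$. Every interactive code with distortion $D$ satisfies
\begin{align}\label{eq:T4}
\frac12\log\frac{\nu}{8eD}\le x+\frac{x}{\lambda_0}+L\sqrt{\frac{x}{2\lambda_0}}+\frac{\log2}{2K\rho}.
\end{align}
In particular, fix $U$ and $\rho$. Let $K$ and $\bH$ vary with $P$ so that $\max_k\|\bh_k\|$ is bounded and $K/\log P\to\infty$. Then every family of interactive codes with $D=P^{-1+o(1)}$ satisfies
\[
\liminf_{P\to\infty} M/N\ge1 .
\]
\end{thm}
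\begin{IEEEproof}
See Appendix~\ref{A:T4}.
\end{IEEEproof}

Theorem~\ref{T4} places no limit on the number of rounds or on the downlink rate. It covers adaptive scheduling, negotiation of masks, and retransmission.

\subsection{A Fixed Number of Devices}
When $K$ is fixed and $P\to\infty$, reporting the masks is asymptotically free. The outcome is then very different.

\begin{thm}\label{T5}
Let $\rho=1/m$ for an integer $m\ge2$, and let $K\ge U$. Suppose that the entries of $\bH$ are algebraically independent over $\mathbb Q$, as holds for almost every $\bH$. Put
\[
\delta^\circ=\frac{\min\{K,U+m-1\}}{Um}.
\]
Then $\delta_{\rm int}(\bH)=\delta^\circ$ for clustered masks, and $\delta^\circ/2\le\delta_{\rm int}(\bH)\le\delta^\circ$ for scattered masks.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{A:T5}.
\end{IEEEproof}

The code uses the monomial construction of real interference alignment \cite{Motahari} to compute the sums of $m$ disjoint groups of devices together. The resulting ratio $Um/(U+m-1)$ is the uplink counterpart of the degrees of freedom of the compound broadcast channel \cite{MaddahAli,Gou}.

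For large fixed $K$, feedback thus raises the compression ratio from nearly one to at least $Um/(U+m-1)$. Theorem~\ref{T2} shows that this gain needs feedback. Theorem~\ref{T4} shows that, for scattered masks, it also needs an SNR exponential in $K$.

\section{Numerical Example}
We evaluate the high-SNR bounds for $U=64$ and $\rho=4\%$, the values used in \cite{Jeon}. The cut-set bound permits a compression ratio of $25$ for every $K$, and it is tight for the $K=32$ devices simulated there. Table~\ref{Tab} shows what happens in larger networks. By Theorem~\ref{T2}, fivefold compression without feedback is achievable for $K\le320$ and impossible for $K\ge358$.

\begin{table}[h]
\centering
\caption{Optimal compression ratio for $U=64$, $\rho=4\%$, scattered masks, and almost every $\bH$.}\label{Tab}
\begin{tabular}{c||c|c|c}
\hline
$K$ & Cut-set bound & One-shot (Theorem~\ref{T2}) & Interactive (Theorem~\ref{T5})\\
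\hline\hline
$320$ & $\le25$ & $5$ to $5.52$ & $\ge18.1$\\
$1600$ & $\le25$ & $1$ to $1.59$ & $\ge18.1$\\
$6400$ & $\le25$ & $1$ to $1.02$ & $\ge18.1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have shown that the optimal one-shot overhead for aggregating independent sparse gradients over a MIMO MAC is $\min\{1,\lambda\}$, up to a factor $e/(e-1)$. Feedback changes this answer for a fixed network at high SNR, but not when the devices are numerous.

The exact one-shot value within \eqref{eq:T2} for general codes on a generic channel remains open. Our converses concern accurate aggregation in a single round with independent masks. They do not exclude gains from correlated masks, or from learning algorithms that tolerate coarse aggregation. Quantifying those gains is a natural next step.

\appendices
\section{Proof of Lemma~\ref{L1}}\label{A:L1}
From $(\bY_{\cJ},\Omega,\bg_{\cJ^c})$ one can form $\bY$, and hence the estimate $\hat\bs-\bs_{\cJ^c}$ of $\bs_{\cJ}$. Its mean-square error is at most $ND$. Given $\Omega$, the gradients $\bg_{\cJ^c}$ are independent of $(\bg_{\cJ},\bY_{\cJ})$, so the optimal estimator does not need them. Thus $\bv=\tilde\bs_{\cJ}$ can be estimated from $(\bY_{\cJ},\Omega)$ with error at most $2ND$, which gives
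\begin{align}\label{eq:dec}
\en(\bv|\bY_{\cJ},\Omega)\le\tfrac N2\log(4\pi eD).
\end{align}
The first claim follows, because $0\le\Phi(\cJ)-\Psi(\cJ)=\en(\bv|\bY_{\cJ},\Omega)-\en(\bw)$.

Next, put $\cT=\cT_k$ and $O=\bP\bY_{\cJ}=\bP\bY_{\cJ\cup\{k\}}$. We have $\Phi(\cJ)=\en(\bY_{\cJ},\bv|\Omega)-\en(\bZ)-\en(\bw)$. Given $\Omega$, the pair $(\bY_{\cJ},\bv)$ is independent of $\bg_k$. Therefore
\begin{align}
\Phi(\cJ\cup\{k\})-\Phi(\cJ)
&=I(\bg_k;\bY_{\cJ\cup\{k\}},\bv+\bg_k|\Omega)\nonumber\\
&\ge\tfrac S2\log(2\pi e\nu)-\en\big((\bg_k)_{\cT}\big|\bv+\bg_k,O,\Omega\big)\nonumber\\
&\ge\tfrac S2\log(2\pi e\nu)-\en(\bv_{\cT}|\bv_{\cT^c},O,\Omega).\label{eq:swap}
\end{align}
For the last step, note that $\bv+\bg_k$ contains $\bv_{\cT^c}$. Also, given $\bv+\bg_k$ and $\cT$, the vector $(\bg_k)_{\cT}$ is a translate of $-\bv_{\cT}$.

Let $\Omega'$ be $\Omega$ without $\cT$. The mask $\cT$ is independent of $(\bv,O,\Omega')$. Applying the chain rule for each value of $\cT$ and dropping conditions gives
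\[
\en(\bv_{\cT}|\bv_{\cT^c},O,\Omega)\le\sum_{n=1}^N\mathbb P(n\in\cT)\,\en(v_n|\bv_{<n},O,\Omega')=\rho\,\en(\bv|O,\Omega).
\]
Finally, by \eqref{eq:dec} and data processing,
\[
\en(\bv|O,\Omega)=\en(\bv|\bY_{\cJ},\Omega)+I(\bv;\bY_{\cJ}|O,\Omega)\le\tfrac N2\log(4\pi eD)+I(\bg_{\cJ};\bY_{\cJ}|O,\Omega).
\]
Substituting these bounds into \eqref{eq:swap} proves \eqref{eq:inc}.

\section{Proof of Theorem~\ref{T1}}\label{A:T1}
Let $\cB=\{k_1,\ldots,k_U\}$ be a basis with defect at most $\gamma$, disjoint from a set $\cJ$. Put $\cJ_u=\cJ\cup\{k_1,\ldots,k_{u-1}\}$. Let ${\bf a}_1,\ldots,{\bf a}_U$ be the rows of $\bH_{\cB}^{-1}\bY_{\cJ}$. Then rows $u,\ldots,U$ of $\bH_{\cB}^{-1}\bY_{\cJ_u}$ are also ${\bf a}_u,\ldots,{\bf a}_U$.

Let $\bP_u$ be $\bH_{\cB}^{-1}$ with row $u$ deleted, so that $\bP_u\bh_{k_u}={\bf 0}$. Each column of $\bH_{\cB}^{-1}\bZ$ has inverse covariance $\bH_{\cB}^{\sf T}\bH_{\cB}$. Its $u$-th entry therefore has variance $\|\bh_{k_u}\|^{-2}$ given the other entries. Hence
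\[
I(\bg_{\cJ_u};\bY_{\cJ_u}|\bP_u\bY_{\cJ_u},\Omega)\le\en({\bf a}_u|{\bf a}_{u+1},\ldots,{\bf a}_U,\Omega)-\frac M2\log\frac{2\pi e}{\|\bh_{k_u}\|^2}.
\]
The entropies on the right sum over $u$ to $\en(\bY_{\cJ}|\Omega)-M\log|\det\bH_{\cB}|$. So the right-hand sides sum to at most $\Psi(\cJ)+M\gamma\le\Phi(\cJ)+M\gamma$. Applying Lemma~\ref{L1} to $k_1,\ldots,k_U$ in turn yields
\[
\Phi(\cJ\cup\cB)\ge(1-\rho)\Phi(\cJ)+\rho(UN\ell-M\gamma).
\]
Since $\Phi(\emptyset)=0$, every union $\cJ$ of $r$ such disjoint bases satisfies
\begin{align}\label{eq:bases}
\Phi(\cJ)\ge q_r(UN\ell-M\gamma).
\end{align}
The inputs are independent given $\Omega$. The Gaussian entropy bound and the concavity of $\log\det$ therefore give $\Psi(\cJ)\le\frac M2\log\det({\bf I}_U+P\bH_{\cJ}\bH_{\cJ}^{\sf T})$. Together with the first claim of Lemma~\ref{L1}, this proves \eqref{eq:T1} for $t=1$.

For general $t$, form groups $\cK_1,\ldots,\cK_t$ of $r$ bases each, and remove all other devices. Split $\bZ$ into $t$ independent parts $\bZ_i$ of variance $1/t$. Give the PS each signal $\sum_{k\in\cK_i}\bh_k\bx_k^{\sf T}+\bZ_i$ separately. The $t$ subsystems are independent given $\Theta$, so their minimum distortions satisfy $\sum_iD_i\le D$.

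Subsystem $i$ is a one-shot code for the channel $\sqrt t\,\bH_{\cK_i}$, and scaling does not change defects. Apply the case $t=1$ to each subsystem; this also shows that $D_i>0$. Now average over $i$, using
\begin{align*}
\frac1t\sum_i\log\det({\bf I}_U+tP\bH_{\cK_i}\bH_{\cK_i}^{\sf T})&\le\log\det({\bf I}_U+P\bH\bH^{\sf T}),\\
\frac1t\sum_i\log\frac1{D_i}&\ge\log\frac tD .
\end{align*}
This proves \eqref{eq:T1}.

\section{Proof of Theorem~\ref{T2}}\label{A:T2}
We use two theorems of Edmonds \cite{Edmonds} on a finite family $\mathcal V$ of nonzero vectors.
\begin{itemize}
\item It contains $r$ disjoint bases of its span if and only if $|\mathcal V\setminus\mathcal W|\ge r(\rank\mathcal V-\rank\mathcal W)$ for all $\mathcal W\subseteq\mathcal V$.
\item It can be split into $M$ independent sets if and only if $|\mathcal W|\le M\rank\mathcal W$ for all $\mathcal W\subseteq\mathcal V$.
\end{itemize}
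We also use Hoeffding's bound for sampling without replacement \cite{Hoeffding}. If $\cT$ is a uniform set of size $S$, $b_1,\ldots,b_N\in[0,L]$, and $\beta\in\R$, then
\begin{align}\label{eq:Hoef}
\log\E\exp\Big[\beta\Big(\sum_{n\in\cT}b_n-\rho\sum_nb_n\Big)\Big]\le\frac{\beta^2SL^2}{8}.
\end{align}

\subsection{Converse}
Keep only a set of devices that attains $\kappa$. Discard the receive directions orthogonal to their channels, which contain only independent noise. After renaming, $\rank\bH=U$, $K=\kappa U$, and $|\cJ|\le\kappa\rank\bH_{\cJ}$ for all $\cJ$.

Write $\kappa=r+\theta$ with $r=\lfloor\kappa\rfloor\ge1$. Since $|\cJ^c|\ge\kappa(U-\rank\bH_{\cJ})$, there are $r$ disjoint bases. Let $\gamma$ be their largest defect. Their union satisfies \eqref{eq:bases}.

Add the remaining $\theta U$ devices one at a time. For device $k$, apply Lemma~\ref{L1} with the orthogonal projection onto $\bh_k^\perp$. Only one receive direction is omitted, so the mutual information in \eqref{eq:inc} is at most $MC$. We obtain
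\[
UMC+\tfrac N2\log2\ge\Phi(\cK)\ge q_r(UN\ell-M\gamma)+\theta U\rho(N\ell-MC).
\]
For a family that achieves $\delta$, both $C$ and $\ell$ equal $(\frac12+o(1))\log P$. Hence $(1+\theta\rho)\delta\ge q_r+\theta\rho$, that is,
\begin{align}\label{eq:sharp}
1-\delta\le\frac{(1-\rho)^r}{1+\theta\rho}.
\end{align}
The logarithm of the right-hand side is at most $-r\rho-r\rho^2/2-\theta\rho+\theta^2\rho^2/2\le-\lambda$. This proves the lower bound in \eqref{eq:T2}. Inequality \eqref{eq:sharp} also gives $\delta\ge q_{\lfloor\kappa\rfloor}$. Since $\kappa\ge K/U$ for the original $K$ and $U$, the lower bound in \eqref{eq:best} follows.

\subsection{Conventions for Achievability}
By a diagonal argument, it suffices to attain the following for every small $\varepsilon>0$: overhead $\delta+O(\varepsilon)$, power $P^{1+O(\varepsilon)}$, and distortion $O(1/P)$.

Take $N$ of order $\log^2P$. Call an event \emph{negligible} if its probability decays faster than every power of $P$. The PS clips its estimates at magnitude $2KP^\varepsilon$. Because all moments of the values are finite, neither this clipping nor a negligible event affects the order of the distortion.

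The devices can first report their masks in turn, using amplitude modulation with $\lfloor\frac14\log_2P\rfloor$ bits per symbol. This takes $o(N)$ channel uses, and an error is negligible. So we may assume that the PS knows the masks.

For digital codes, each value is clipped at magnitude $P^\varepsilon$, multiplied by $\sqrt P$, and rounded. This gives integer vectors $\bar\bg_k$ with entries of magnitude at most $2P^{1/2+\varepsilon}$. Recovering $\sum_k\bar\bg_k$ outside a negligible event yields distortion $O(1/P)$.

The \emph{type} of coordinate $n$ is the set $\{k:n\in\cT_k\}$. For scattered masks, reveal the masks one at a time and apply \eqref{eq:Hoef} at each step. Outside a negligible event, every type $\cJ$ then occurs at most
\begin{align}\label{eq:types}
(1+\varepsilon)\rho^{|\cJ|}(1-\rho)^{K-|\cJ|}N
\end{align}
times.

\subsection{Codes}
{\em Overhead $1$.} Choose ${\bf u}$ with ${\bf u}^{\sf T}\bh_k\ne0$ for all $k$. Device $k$ sends $c\sqrt P\,\bg_k/({\bf u}^{\sf T}\bh_k)$ for a small constant $c$. The PS rescales ${\bf u}^{\sf T}\bY$.

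{\em Overhead $\lambda$.} Take $S$ copies of each $\bh_k$. By Edmonds' second theorem, they can be split into $M=\lceil\kappa S\rceil$ independent sets. Assign one channel use to each set. Device $k$ sends its $S$ values, scaled by $\sqrt P$, in the channel uses that contain its copies. Zero forcing recovers every value with error $O(1/P)$.

{\em Overhead $q_r$ for $\bH=[{\bf I}_U,\ldots,{\bf I}_U]$.} Each antenna hears its own group of $r$ devices. By \eqref{eq:types}, the masks of a group cover at most $M=\lceil(1+\varepsilon)q_rN\rceil$ coordinates.

Choose a prime $p>4KP^{1/2+\varepsilon}$ with $p=O(P^{1/2+\varepsilon})$. Let ${\bf V}$ be an $M\times N$ Vandermonde matrix over $\mathbb F_p$ with distinct nodes. Device $k$ sends $P^\varepsilon({\bf V}\bar\bg_k\bmod p)$. By rescaling, rounding, and reducing modulo $p$, each antenna obtains ${\bf V}$ times its group sum, outside a negligible event. Any set of at most $M$ columns of ${\bf V}$ is independent, and the support is known. So the group sum is determined modulo $p$, and hence over the integers.

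\section{Proof of Theorem~\ref{T3}}\label{A:T3}
The first two codes in Appendix~\ref{A:T2} prove sufficiency.

For necessity, let ${\bf A}_{k,\cT}:\R^{\cT}\to\R^M$ be the derivative of $f_k$ at a point of differentiability in $\R^{\cT}$. For any choice of masks, the Lipschitz property implies
\begin{align}\label{eq:ker}
\sum_k\bh_k({\bf A}_{k,\cT_k}{\bf z}_k)^{\sf T}={\bf 0}\quad\Longrightarrow\quad\sum_k{\bf z}_k={\bf 0},\qquad{\bf z}_k\in\R^{\cT_k}.
\end{align}
Suppose that $M<N$. We choose the masks successively so that the linear map on the left of \eqref{eq:ker} is injective.

Assume that this has been done for devices $1,\ldots,k-1$. Let $\mathcal V$ be the image of their map. Let $\psi:\mathcal V\to\R^N$ be the linear map that returns ${\bf z}_1+\cdots+{\bf z}_{k-1}$. Define
\[
\mathcal W=\{\bx\in\R^M:\bh_k\bx^{\sf T}\in\mathcal V\},\qquad\omega=\dim\mathcal W,\qquad\mathcal Z=\{\psi(\bh_k\bx^{\sf T}):\bx\in\mathcal W\}.
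\]
The space $\mathcal Z$ projects injectively onto some set of at most $\omega$ coordinates. Choose $\cT_k$ to contain as few of them as possible. Then $\dim(\mathcal Z\cap\R^{\cT_k})\le\max\{0,\omega+S-N\}$.

By \eqref{eq:ker}, ${\bf A}_{k,\cT_k}{\bf z}\in\mathcal W$ implies ${\bf z}\in\mathcal Z$. So the induced map $\R^{\cT_k}\to\R^M/\mathcal W$ has rank at least $\min\{S,N-\omega\}$. Its rank is also at most $M-\omega<N-\omega$. It therefore has rank $S$, which completes the induction.

For these masks, the devices in any set $\cJ$ map $|\cJ|S$ dimensions injectively into a space of dimension $M\rank\bH_{\cJ}$. Hence $M\ge\kappa S$.

\section{Proofs of Lemma~\ref{L2} and Theorem~\ref{T4}}\label{A:T4}
Throughout this appendix, all densities and information quantities are conditioned on $\Theta$.

\subsection{Proof of Lemma~\ref{L2}}
Apply the chain rule over channel uses. The joint density of $(\bY'_{\cJ},\bY-\bY'_{\cJ})$ given $\bg_{\cK}$ is
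\[
\phi\Big(\bY'_{\cJ}-\sum_{k\in\cJ}\bh_k\bx_k(\bg_k,\bY)^{\sf T}\Big)\,
\phi\Big(\bY-\bY'_{\cJ}-\sum_{k\notin\cJ}\bh_k\bx_k(\bg_k,\bY)^{\sf T}\Big),
\]
where $\phi$ is the density of $\bZ'$. For fixed observations, the first factor depends only on $\bg_{\cJ}$ and the second only on $\bg_{\cJ^c}$. These two collections are therefore independent given $(\bY,\bY'_{\cJ})$. The minimum mean-square errors of $\bs_{\cJ}$ and $\bs_{\cJ^c}$ then add up to that of $\bs$, which is at most $ND$.

\subsection{Proof of Theorem~\ref{T4}}
Let $V_k=(\bY'_{\{1,\ldots,k\}},\tilde\bs_{\{1,\ldots,k\}})$ for $0\le k\le K$. Define
\[
a_k=I(\bg_k;\bY,V_k),\qquad c_k=I(\bg_k;\bY,V_{k-1}).
\]

{\em Step 1: bounds on $\sum a_k$ and $\sum c_k$.} The variable $V_{k-1}$ is a function of $(\bg_1,\ldots,\bg_{k-1},\bY,\bZ',\bw)$. Hence $c_k\le I(\bg_k;\bY|\bg_1,\ldots,\bg_{k-1},\bZ')$, and
\begin{align}\label{eq:csum}
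\sum_kc_k\le I(\bg_{\cK};\bY|\bZ')\le\en(\bY-\bZ')-\en(\bZ'')\le UMC.
\end{align}
Given $(\bg_k,\bY)$, the variable $V_k$ is a translate of $V_{k-1}$. So $a_k-c_k=\en(V_k|\bY)-\en(V_{k-1}|\bY)$. These entropies are finite: $V_k$ has finite second moments, and $\en(V_k|\bY)\ge\en(\bZ'|\bZ)+\en(\bw)$. At the two ends,
\[
\en(V_0|\bY)=\en(\bZ'|\bY)+\tfrac N2\log(2\pi eD),\qquad\en(V_K|\bY)\le\en(\bZ''|\bY)+\tfrac N2\log(4\pi eD).
\]
By symmetry, $\en(\bZ'|\bY)=\en(\bZ''|\bY)$. Telescoping and using \eqref{eq:csum} gives
\begin{align}\label{eq:asum}
\sum_ka_k\le UMC+\tfrac N2\log2.
\end{align}

{\em Step 2: the entropy left by one receive direction.} Fix $k$. Put $\cJ=\{1,\ldots,k-1\}$, $\bv=\tilde\bs_{\cJ}$, and $\cT=\cT_k$. Let $\bP$ be the orthogonal projection onto $\bh_k^\perp$, and let $O=(\bY,\bP\bY'_{\cJ})$.

The pair $(O,\bv+\bg_k)$ is a function of $(\bY,V_k)$, and $\cT$ is almost surely a function of $\bg_k$. As in \eqref{eq:swap},
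\begin{align}\label{eq:ak}
a_k\ge I(\bg_k;O,\bv+\bg_k|\cT)\ge\tfrac S2\log(2\pi e\nu)-\en(\bv_{\cT}|\bv_{\cT^c},O,\cT).
\end{align}
Likewise, $(O,\bv)$ is a function of $(\bY,V_{k-1})$, so $I(\cT;O,\bv)\le c_k$.

Let ${\bm\xi}=\bh_k^{\sf T}\bY'_{\cJ}/\|\bh_k\|$ be the omitted direction. Its expected energy is at most $M(\Gamma+\frac12)$. The variables $(\bg_{\cK},\bZ,\bP\bZ',\bw)$ determine $(O,\bv)$. Given them, ${\bm\xi}$ has independent Gaussian entries of variance $\frac14$. Therefore
\[
I(\bv;{\bm\xi}|O)\le\tfrac M2\log\frac{\Gamma+1/2}{1/4}=MC .
\]
Together with Lemma~\ref{L2}, this gives
\begin{align}\label{eq:hv}
\en(\bv|O)\le\tfrac N2\log(4\pi eD)+MC.
\end{align}

{\em Step 3: the share of this entropy that falls on the mask.} Let $p_n$ be the conditional density of $v_n$ given $(\bv_{<n},O)$. The summand $w_n$ is independent of $(\bs_{\cJ},\bv_{<n},O)$, so $p_n\le(2\pi D)^{-1/2}$. Define
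\[
e_n=-\log\big(\sqrt{2\pi D}\,p_n(v_n|\bv_{<n},O)\big)\ge0,\qquad b_n=\min\{e_n,L\}.
\]
By \eqref{eq:hv}, $\sum_n\E b_n\le\frac N2\log(2e)+MC$.

Let $\pi_n$ be the average of $p_n$ and the $\mathcal N(0,K\rho+D)$ density. Evaluated at $v_n$, it satisfies
\[
-\log\pi_n\le\tfrac12\log(8\pi D)+b_n+\frac{v_n^2}{2(K\rho+D)}.
\]
For each value of $\cT$, apply the chain rule and bound each conditional entropy by the cross entropy with $\pi_n$. The vector $\bv$ is independent of $\cT$, and $\E v_n^2\le K\rho+D$. Hence
\begin{align}\label{eq:cross}
\en(\bv_{\cT}|\bv_{\cT^c},O,\cT)\le\E\sum_{n\in\cT}(-\log\pi_n)\le\tfrac S2\log(8\pi eD)+\E\sum_{n\in\cT}b_n .
\end{align}
The $b_n$ lie in $[0,L]$ and are functions of $(O,\bv,\Theta)$. We decouple them from $\cT$ as in \cite{Xu}. By the Donsker--Varadhan inequality and \eqref{eq:Hoef}, every $\beta>0$ satisfies
\[
\beta\,\E\Big[\sum_{n\in\cT}b_n-\rho\sum_nb_n\Big]\le I(\cT;O,\bv)+\frac{\beta^2SL^2}{8}\le c_k+\frac{\beta^2SL^2}{8}.
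\]
Optimizing over $\beta$ yields $\E\sum_{n\in\cT}b_n\le\frac S2\log(2e)+\rho MC+L\sqrt{Sc_k/2}$. With \eqref{eq:ak} and \eqref{eq:cross}, we obtain
\begin{align}\label{eq:akfinal}
a_k\ge\frac S2\log\frac{\nu}{8eD}-\rho MC-L\sqrt{Sc_k/2}.
\end{align}

{\em Step 4: summation.} By \eqref{eq:csum} and the Cauchy--Schwarz inequality, $\sum_k\sqrt{c_k}\le\sqrt{KUMC}$. Sum \eqref{eq:akfinal} over $k$, use \eqref{eq:asum}, and divide by $KS$. This gives \eqref{eq:T4}.

For the last assertion, use Remark~1 to keep only $\min\{K,\lfloor\log^2P\rfloor\}$ devices. Then $C\le(\frac12+o(1))\log P$. Both $L$ and the left-hand side of \eqref{eq:T4} equal $(\frac12+o(1))\log P$. Along any subsequence with $M\le N$, we have $x=O(\log P)$, so $x/\lambda_0\to0$. The last three terms of \eqref{eq:T4} are then $o(\log P)$, which forces $M/N\ge1-o(1)$.

\section{Proof of Theorem~\ref{T5}}\label{A:T5}
Under the hypothesis on $\bH$, any $U$ devices form a basis. Implicit constants in this appendix do not depend on $P$, $M$, or $N$.

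\subsection{Converse}
For now, let the masks have size $S$ and any product law. Fix a basis $\cB$, and write $\tilde\bs=\bs+\bw$ and $W=(\Omega,\bg_{\cB^c})$. Since $I(\bg_{\cK};\tilde\bs|\bY,\Omega)\le\frac N2\log2$, the chain rule gives
\begin{align}
UMC+\tfrac N2\log2&\ge I(\bg_{\cK};\tilde\bs|\Omega)+I(\bg_{\cB};\bY|\tilde\bs,W)\nonumber\\
&\ge I(\bg_{\cK};\tilde\bs|\Omega)-I(\bg_{\cB};\tilde\bs|W)+I(\bg_{\cB};\bY|W).\label{eq:three}
\end{align}
The coordinates are independent given the masks. The first term is therefore at least $\frac12\E|\bigcup_{\cK}\cT_k|\log(\nu/D)$. The subtracted term is at most $\frac12\E|\bigcup_{\cB}\cT_k|\log(1+U/D)$.

For the third term, write $\bZ=\bH_{\cB}\bZ_1+\bZ_2$ with independent Gaussian terms. Here $\bZ_1$ has IID entries whose fixed positive variance is small enough that $\bZ_2$ is nondegenerate. Let ${\bf X}'$ be $\bZ_1$ plus the matrix with rows $\bx_k^{\sf T}$, $k\in\cB$.

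As in Lemma~\ref{L2}, the density of $({\bf X}',\bY)$ given $(\bg_{\cB},W)$ factors over $k\in\cB$. So these gradients are independent given $({\bf X}',\bY,W)$, and their mean-square errors sum to at most $ND$. They contain $US$ values, so
\[
I(\bg_{\cB};{\bf X}',\bY|W)\ge\tfrac{US}2\log(\nu U\rho/D).
\]
Given $(\bY,W)$, the matrices ${\bf X}'$ and $\bZ_2$ determine each other. Hence $I(\bg_{\cB};{\bf X}'|\bY,W)\le I(\bZ;\bZ_2)=O(M)$. Inserting these bounds into \eqref{eq:three} shows that every achievable $\delta$ satisfies
\begin{align}\label{eq:fb}
U\delta\ge U\rho+\liminf\frac1N\Big(\E\Big|\bigcup_{k\in\cK}\cT_k\Big|-\E\Big|\bigcup_{k\in\cB}\cT_k\Big|\Big).
\end{align}

For clustered masks, every realization has probability $m^{-K}$. Conditioning on it increases power and distortion by at most the constant factor $m^K$, so \eqref{eq:fb} applies to each realization. Place the devices of $\cB$ on one segment, and let the others cover $\min\{K-U,m-1\}$ further segments. This gives $\delta\ge\delta^\circ$.

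For scattered masks, \eqref{eq:fb} reads $U\delta\ge U\rho+(1-\rho)^Uq_{K-U}$. Put $z=\min\{1,(K-U)\rho\}$. Then $q_{K-U}\ge1-e^{-z}\ge z/2$, and
\[
U\delta\ge U\rho+(1-U\rho)\frac z2\ge\frac{U\rho+z}2\ge\frac{U\delta^\circ}2 .
\]

\subsection{Achievability}
Put $Q=U+m-1$. If $K\le Q$ or $U=1$, Theorem~\ref{T2} already gives $\delta^\circ$. Assume otherwise, and adopt the conventions of Appendix~\ref{A:T2}. Through feedback, all devices learn the reported masks.

{\em Step 1: reduction to disjoint groups.} A \emph{frame} with assignment $\alpha:\cK\to\{1,\ldots,m\}$ has $m$ slots. Slot $i$ can hold one coordinate of type $\alpha^{-1}(i)$. Each device thus has at most one value per frame.

For clustered masks, $N/m$ frames with a single assignment hold all coordinates. For scattered masks, open $\lceil(1+\varepsilon)N/m^{K+1}\rceil$ frames for each of the $m^K$ assignments. Exactly $m(m-1)^{K-|\cJ|}$ pairs $(\alpha,i)$ have $\alpha^{-1}(i)=\cJ$. So there are at least as many slots of type $\cJ$ as \eqref{eq:types} requires. In both cases, $(1+\varepsilon)N/m+O(1)$ frames suffice.

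Add a common offset to the quantized values to make them nonnegative. The PS can undo it because it knows the masks. Expand the results in a fixed base $b$, and use zeros for empty slots. Each value has at most $(1+O(\varepsilon))\frac{\log P}{2\log b}$ digits.

It remains to prove the following for each $\alpha$. One channel use can carry
\begin{align}\label{eq:digits}
(1-O(\varepsilon))\frac UQ\cdot\frac{\log P}{2\log b}
\end{align}
digits per device, and deliver their digitwise sums within every group $\alpha^{-1}(i)$ outside a negligible event. The total overhead is then $(1+O(\varepsilon))Q/(Um)$.

{\em Step 2: alignment.} Choose ${\bf d}_1,\ldots,{\bf d}_m\in\R^U$ whose entries are algebraically independent over $\mathbb Q(\bH)$. Set
\[
\beta_k=\frac{({\bf d}_{\alpha(k)})_U}{(\bh_k)_U},\qquad{\bf c}_k=\beta_k\bh_k-{\bf d}_{\alpha(k)} .
\]
The last entry of ${\bf c}_k$ is zero. Consider the other $E=K(U-1)$ entries $c_{k,u}$. Together with the entries of the ${\bf d}_i$, they generate the same field as the ratios $(\bh_k)_u/(\bh_k)_U$ and the entries of the ${\bf d}_i$. The two generating families have equal size, and the second is algebraically independent. So the first is as well. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the $c_{k,u}$.

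Device $k$ forms a real number $\xi_k$ by using $\tau^E$ digits as the coefficients of a polynomial in all the $c_{k',u}$, of degree less than $\tau$ in each variable. With ${\bf e}_u$ the unit vectors,
\[
\sum_k\bh_k\beta_k\xi_k=\sum_{i=1}^m{\bf d}_i\sum_{k:\alpha(k)=i}\xi_k+\sum_{u<U}{\bf e}_u\sum_kc_{k,u}\xi_k={\bf G}{\bm\zeta},
\]
where ${\bf G}=[{\bf d}_1,\ldots,{\bf d}_m,{\bf e}_1,\ldots,{\bf e}_{U-1}]$ and ${\bm\zeta}\in\mathbb F^Q$. The first $m$ entries of ${\bm\zeta}$ determine the required digit sums.

Let $\cA$ be the set of integer polynomials in the $c_{k,u}$ with degree at most $\tau$ in each variable and coefficients of magnitude at most $Kb$. The difference of any two possible vectors ${\bm\zeta}$ lies in $\cA^Q$. Since $|\cA|=(2Kb+1)^{(\tau+1)^E}$, we can fix $\tau$ and $b$ so that
\begin{align}\label{eq:alph}
\log|\cA|\le(1+\varepsilon)\tau^E\log b .
\end{align}

{\em Step 3: counting differences by rank.} We claim that ${\bf G}$ maps any $j\le U$ vectors that are independent over $\mathbb F$ to vectors that are independent over $\R$. The relevant minors are polynomials over $\mathbb F$ in the entries of the ${\bf d}_i$, and these entries are algebraically independent over $\mathbb F$. So it suffices to find one choice of the ${\bf d}_i$ that gives rank $j$.

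Within the span of the given vectors, consider the subspace on which the first $m$ coordinates vanish. There ${\bf G}$ is injective for every choice. On a complement of this subspace, the first $m$ coordinates determine the vector. The ${\bf d}_i$ can therefore be chosen to send a basis of the complement to any prescribed vectors of $\mathbb F^U$. Since $j\le U$, this proves the claim.

Now let ${\bm\Delta}\in\cA^{Q\times n}$ be nonzero, and put $r=\rank({\bf G}{\bm\Delta})$. By the claim, $r\ge1$. If $r<U$, the claim also shows that the columns of ${\bm\Delta}$ span at most $r$ dimensions over $\mathbb F$. There are at most $|\cA|^{Qr}$ choices for this span, and each contains at most $|\cA|^r$ points of $\cA^Q$. For $r=U$, we use the trivial count $|\cA|^{Qn}$. Since $Q\ge U$, the number of matrices ${\bm\Delta}$ with a given $r$ is in all cases $O(|\cA|^{rnQ/U})$, uniformly in $n$.

{\em Step 4: projection onto one channel use.} Draw ${\bf a}\sim\mathcal N({\bf 0},{\bf I}_n)$. The entries of ${\bf G}{\bm\Delta}$ lie in a fixed finite set, so its nonzero minors are bounded away from zero. Some $r$ entries of ${\bf G}{\bm\Delta}{\bf a}$ therefore have a joint density bounded by a constant independent of $n$ and ${\bm\Delta}$. Hence $\mathbb P(\|{\bf G}{\bm\Delta}{\bf a}\|\le\eta)=O(\eta^r)$.

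Take $\eta=|\cA|^{-(1+\varepsilon)nQ/U}$. By Step~3 and the union bound, for large $n$ there is a vector ${\bf a}$ with $\|{\bf a}\|_1\le2n$ such that $\|{\bf G}{\bm\Delta}{\bf a}\|>\eta$ for every nonzero ${\bm\Delta}$.

Device $k$ forms $n$ numbers $\xi_k^{(1)},\ldots,\xi_k^{(n)}$ as in Step~2 and sends
\[
\frac{c\sqrt P}{n}\,\beta_k\sum_{j=1}^na_j\xi_k^{(j)} .
\]
A small constant $c$ ensures the power constraint. Choose the largest $n$ with $\eta\ge P^{-(1-\varepsilon)/2}$, so that $n=O(\log P)$. Distinct matrices $[{\bm\zeta}^{(1)},\ldots,{\bm\zeta}^{(n)}]$ then give noiseless outputs at distance at least $cP^{\varepsilon/2}/n$. A nearest-neighbor decoding error is therefore negligible. By \eqref{eq:alph} and the choice of $n$, the number $n\tau^E$ of digits sent is at least \eqref{eq:digits}. This completes the proof.

\end{document}
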